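# Dominating SOCP Relaxations for MAP Estimation by Compact Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar, Kolmogorov and Torr [15] showed that the standard linear programming (LP) relaxation for MAP estimation dominates second order cone programming (SOCP) relaxations whose constraints lie on trees and on certain cycles. They also gave SOCP relaxations that it does not dominate. We ask whether such relaxations can escape *all* small linear programs. The polyhedral approximation of Ben-Tal and Nemirovski [2] does not settle this: an outer approximation can weaken the bound, and an inner approximation can cut off labellings.

We give two exact constructions. (i) Any constraint of the Kim–Kojima form used in [15], of rank $r$ in $N$ variables and with arbitrary real coefficients, can be replaced by $O(rN^2\log N)$ linear inequalities which imply it and which retain every labelling. Every relaxation built from such constraints is therefore dominated, without error and for all potentials at once, by an LP whose size is polynomial in the numbers of variables and constraints. (ii) The second order cone of dimension $d+1$ has a polyhedral subcone, described by $O(d\beta\log\beta)$ inequalities, which contains all of its $\beta$-bit rational points. This is optimal up to the factor $\log\beta$ when $\beta\ge 2\log_2 d$. Domination thus extends to general cone constraints and auxiliary variables, provided that each labelling has a feasible point at which the arguments of the cones are rational numbers of polynomial length. The general case without this proviso remains open.

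## 1 Introduction

Maximum a posteriori (MAP) estimation asks for the labelling of least energy in a discrete random field. The problem is NP-hard, and convex relaxations are a principal source of lower bounds and of certificates of optimality. Anyone who designs a relaxation must decide whether linear constraints suffice or whether curved constraints are worth their cost.

We use the setting of [15]. A conditional random field (CRF) has variables $v_0,\dots,v_{n-1}$, labels $l_0,\dots,l_{h-1}$ and a set $\mathcal E$ of neighbouring pairs. A labelling $f$ gives $v_a$ the label $l_{f(a)}$, and its energy is

$$Q(f;\boldsymbol\theta)=\sum_a\theta^1_{a;f(a)}+\sum_{(a,b)\in\mathcal E}\theta^2_{ab;f(a)f(b)}. \tag{1}$$

The graph $\mathcal E$ and the real potentials $\boldsymbol\theta$ are arbitrary throughout.

### 1.1 Integer Programming Formulation

Let $x_{a;i}=1$ if $f(a)=i$ and $x_{a;i}=-1$ otherwise, and let $\mathbf X=\mathbf x\mathbf x^\top$. The energy of $f$ then equals

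$$e(\mathbf x,\mathbf X;\boldsymbol\theta)=\sum_{a,i}\theta^1_{a;i}\frac{1+x_{a;i}}2+\sum_{(a,b)\in\mathcal E,\,i,j}\theta^2_{ab;ij}\frac{1+x_{a;i}+x_{b;j}+X_{ab;ij}}4. \tag{2}$$

The coefficients of $\boldsymbol\theta$ in (2) are called the *marginals*.

A *relaxation* A has variables $\mathbf z=(\mathbf x,\mathbf X,\mathbf y)$, where $\mathbf y$ is a possibly empty vector of auxiliary variables. It minimizes (2) over a convex region $\mathcal F(\mathrm A)$ in which the entries of $\mathbf x$ and $\mathbf X$ lie in $[-1,1]$. For each labelling $f$, the region must contain a point $\mathbf z(f)$ whose $(\mathbf x,\mathbf X)$ part encodes $f$. We call this point a *lift* of $f$.

### 1.2 Linear Programming Relaxations

The standard relaxation LP-S [22, 26] requires the marginals to be probability distributions on the variables and edges which agree with each other. It can be tightened by introducing consistent distributions on larger clusters of variables, as in the hierarchy of Sherali and Adams [23].

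We allow any linear constraints and any auxiliary variables. The *size* of an LP is its number of inequalities. In our constructions, the numbers of new variables and equations are at most proportional to the number of new inequalities.

### 1.3 Second Order Cone Programming Relaxations

The semidefinite programming (SDP) relaxation imposes $\mathbf X-\mathbf x\mathbf x^\top\succeq0$ with $X_{aa;ii}=1$. Kim and Kojima [12] weaken this to finitely many constraints

$$\|\mathbf U^\top\mathbf x\|^2\le(\mathbf U\mathbf U^\top)\bullet\mathbf X, \tag{3}$$

where $\mathbf U$ is a real matrix. We write SOCP-KK for any relaxation that consists of linear constraints and constraints of the form (3). All the SOCP relaxations analyzed or proposed in [15] are of this kind. These include:

- SOCP-MS [18], which is equivalent to the quadratic programming (QP) relaxation QP-RL [21] and is strictly dominated by LP-S.
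- SOCP-C and SOCP-Q, which place constraints on cycles and cliques and can be stronger than LP-S. The coefficients of SOCP-C are in general irrational.

A general second order cone (SOC) constraint requires an affine image of $\mathbf z$ to lie in

$$\mathcal L^d=\{(t,\mathbf w)\in\mathbb R\times\mathbb R^d:\|\mathbf w\|\le t\}. \tag{4}$$

This is more expressive than (3). For example, it includes all $2\times2$ semidefinite constraints, as used in [1].

### 1.4 Polyhedral Approximations

The following results are the closest to ours.

- Ben-Tal and Nemirovski [2] approximate $\mathcal L^d$ to accuracy $\varepsilon$ with $O(d\log(1/\varepsilon))$ inequalities. Kocuk [13] gives outer approximations with rational coefficients.
- Kaibel and Pashkovich [11] develop the underlying device, repeated reflection, into a general method for building extended formulations. See also [8].
- The convex hull of $M$ consecutive integer points on a parabola has a formulation of size $O(\log M)$ [3], and Hrubeš [10] proves the corresponding bound for the matrix $((i-j)^2)$. For rational $\mathbf U$, clearing denominators turns this into an exact replacement for (3), with a size that grows with the bit length of $\mathbf U$. It does not handle real coefficients or the cone (4).
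- Exponential lower bounds for LPs have been extended to SOCPs for particular problems [7, 20]. These results do not compare a given SOCP with an LP.

Approximation alone cannot give domination, because *every labelling satisfies (3) with equality*. If we shrink the constraint, we lose the labellings and no longer have a lower bound. If we enlarge it, we may lose the instances on which it was tight. We need a small polyhedron which lies inside the constraint and touches its boundary at exponentially many prescribed points. For generic points no such polyhedron exists (see § 5.2). We show that the arithmetic structure of labellings makes it possible.

## 2 Comparing Relaxations

As in [15], A *dominates* B if the optimal value of A is at least that of B for every $\boldsymbol\theta$. It *strictly dominates* B if, in addition, the inequality is strict for some $\boldsymbol\theta$.

We will establish a stronger relation. We say that A *refines* B, with respect to chosen lifts in B, if the variables of A include those of B and the following two conditions hold.

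- **Soundness:** the projection of $\mathcal F(\mathrm A)$ to the variables of B is contained in $\mathcal F(\mathrm B)$.
- **Completeness:** this projection contains every chosen lift $\mathbf z(f)$.

Both conditions can be checked one constraint at a time. They have two consequences.

**Case I:** If A refines B, then A is a relaxation and it dominates B. The same is true for any other objective in the variables of B. The inequality between the optimal values also persists when the same constraints are added to both problems, for example at a node of a branch and bound search. In particular, A attains the MAP energy whenever B does.

**Case II:** Suppose further that A is an LP and that the closure of the set of feasible marginals of B is not a polytope. The feasible marginals of A do form a polytope, so some feasible marginal vector of B lies outside it. A separating hyperplane gives a parameter $\boldsymbol\theta$ for which A has the larger value. Hence A strictly dominates B.

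### 2.1 Our Results

In section 3 we prove that every SOCP-KK relaxation is refined by an LP of polynomial size, with a bound that does not depend on the coefficients. In section 4 we construct a polyhedral cone inside $\mathcal L^d$ which contains all its rational points of bounded length, and we show that its size is nearly optimal. In section 5 we use this cone to dominate general SOCP relaxations whose lifts are rational, and we discuss the role of that assumption. In section 6 we work out the constraints that replace those of SOCP-Q.

Both constructions use reflections in the sense of [2, 11]. What is new is the choice of reflections, which makes the process terminate exactly. In section 3 they follow the Diophantine decomposition of Frank and Tardos [9]. In section 4 they carry out Euclid's algorithm on a schedule that is independent of its input. Integer points of these cones have also been studied through group actions in [5].

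## 3 LP vs. SOCP-KK

### 3.1 Notation

We work with symmetric $2\times2$ matrices $\mathbf Y$, and write

$$[p,q]=\begin{pmatrix}p^2&pq\\pq&q^2\end{pmatrix}.$$

We use two kinds of *steps*. Each step is a map on pairs $(p,q)$, together with linear constraints which relate a matrix $\mathbf Y$ to a new matrix $\mathbf Y'$.

- For real $c$, the step $\mathrm{Shift}(c)$ maps $(p,q)$ to $(|p-cq|,\,q)$. Its constraints are
$$Y'_{11}=Y_{11}-2cY_{12}+c^2Y_{22},\qquad Y'_{22}=Y_{22},\qquad Y'_{12}\ge|Y_{12}-cY_{22}|. \tag{5}$$
- The step $\mathrm{Sort}$ maps $(p,q)$ to $(\max\{p,q\},\min\{p,q\})$. Its constraints are
$$Y'_{12}=Y_{12},\qquad Y'_{11}+Y'_{22}=Y_{11}+Y_{22},\qquad Y'_{11}-Y'_{22}\ge|Y_{11}-Y_{22}|. \tag{6}$$

Each step uses two linear inequalities.

A *folding* $P$ is a sequence of $\tau\ge1$ steps which begins with a shift. It *reduces* a pair $(p,q)$ with $q\ge0$ if applying the steps in order produces a pair with a zero entry.

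Let $\mathcal K(P)$ be the set of matrices $\mathbf Y^0$ for which there exist $\mathbf Y^1,\dots,\mathbf Y^\tau$ such that $(\mathbf Y^{j-1},\mathbf Y^j)$ satisfies the constraints of step $j$ for each $j$, and

$$Y^\tau_{12}=0,\qquad Y^\tau_{11}\ge0,\qquad Y^\tau_{22}\ge0. \tag{7}$$

This is a polyhedral cone with a formulation of size $2\tau+2$.

Finally, for an integer $m\ge1$ and a real $\gamma>0$, let $R(m,\gamma)$ be the following sequence of $m+2$ steps:

$$\mathrm{Shift}(2^{m-1}\gamma),\ \mathrm{Shift}(2^{m-2}\gamma),\ \dots,\ \mathrm{Shift}(\gamma),\ \mathrm{Shift}(\gamma/2),\ \mathrm{Shift}(\gamma/2). \tag{8}$$

### 3.2 Constraints with Real Coefficients

**Theorem 1:** Let B be a relaxation with a constraint

$$\|\mathbf U^\top\mathbf x\|^2\le c(\mathbf z), \tag{9}$$

where $c$ is any real affine function and $\mathbf U$ is any real matrix with $r$ columns and $N\ge1$ non-zero rows. This constraint can be replaced by $O(rN^2\log 2N)$ linear inequalities so that the result refines B.

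Consequently, an SOCP-KK relaxation with $n_L$ linear inequalities and $n_C$ constraints (3) is dominated by an LP of size

$$n_L+O\big(n_C\,(nh)^3\log (2nh)\big).$$

The LP depends on the constraints but not otherwise on $\boldsymbol\theta$.

**Proof:** We use three lemmas. The first converts a folding into linear constraints.

**Lemma 3.1:** Every matrix in $\mathcal K(P)$ is positive semidefinite. If $P$ reduces $(p,q)$, then $[p,q]\in\mathcal K(P)$.

**Proof:** The matrix $\mathbf Y^\tau$ is positive semidefinite by (7). It therefore suffices to show that $\mathbf Y'\succeq0$ implies $\mathbf Y\succeq0$ in each step.

For a shift, let

$$\mathbf G=\begin{pmatrix}1&-c\\0&1\end{pmatrix},\qquad \mathbf Z=\mathbf G\mathbf Y\mathbf G^\top.$$

By (5), $\mathbf Z$ has the same diagonal as $\mathbf Y'$, and $|Z_{12}|\le Y'_{12}$. Hence $\mathbf Z\succeq0$. Since $\mathbf G$ is invertible, $\mathbf Y\succeq0$.

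For a sort, recall that $\mathbf Y\succeq0$ is equivalent to

$$Y_{11}+Y_{22}\ge\sqrt{(Y_{11}-Y_{22})^2+4Y_{12}^2}.$$

By (6), the left side is the same for $\mathbf Y$ and $\mathbf Y'$, and the right side is no larger for $\mathbf Y$. This proves the first claim.

For the second, let $(p_j,q_j)$ be the pair after $j$ steps, and take $\mathbf Y^j=[p_j,q_j]$. We have $q_0\ge0$, and both entries are non-negative from the first step onwards. Substitution shows that (5) and (6) hold, with equality in the last relation of each. The final pair has a zero entry, which gives (7). ∎

**Lemma 3.2:** For $p,q\ge0$, the sequence $R(m,\gamma)$ maps $(p,q)$ to

$$\Big(\min_{k\in\{0,1,\dots,2^m\}}|p-k\gamma q|,\ \ q\Big). \tag{10}$$

**Proof:** If $q=0$, no step changes the pair. Otherwise put $s=p/(\gamma q)$ and $I_j=\{0,1,\dots,2^j\}$. For $j\ge1$, the set $I_j$ is symmetric about $2^{j-1}$, so

$$\operatorname{dist}(s,I_j)=\operatorname{dist}\big(|s-2^{j-1}|,\,I_{j-1}\big).$$

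The first $m$ steps of (8) therefore replace $s$ by a number $s'$ with $\operatorname{dist}(s',\{0,1\})=\operatorname{dist}(s,I_m)$. The last two steps replace $s'$ by

$$\Big|\,\big|s'-\tfrac12\big|-\tfrac12\Big|=\operatorname{dist}(s',\{0,1\}). \qquad ∎$$

**Lemma 3.3:** Let $\mathbf u\in\mathbb R^N$ and let $H\ge1$ be an integer. There is a folding with $O(N^2\log 2NH)$ steps which reduces $(\mathbf u^\top\mathbf g,\,1)$ for every $\mathbf g\in\mathbb Z^N$ with $\|\mathbf g\|_\infty\le H$.

**Proof:** Let $M=2NH$ and $m=\lceil(N+1)\log_2M\rceil$. We begin with $\mathrm{Shift}(0)$, which produces $(|\mathbf u^\top\mathbf g|,1)$.

Suppose that $\mathbf u\ne\mathbf0$. We will find $\gamma>0$ and a vector $\mathbf u'$ with fewer non-zero entries than $\mathbf u$, both independent of $\mathbf g$, such that $R(m,\gamma)$ maps $(|\mathbf u^\top\mathbf g|,1)$ to $(|\mathbf u'^\top\mathbf g|,1)$.

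Put $\lambda=\|\mathbf u\|_\infty$. By Dirichlet's theorem on simultaneous approximation, there are an integer $1\le\kappa\le M^N$ and a vector $\hat{\mathbf u}\in\mathbb Z^N$ such that

$$\|\kappa\mathbf u/\lambda-\hat{\mathbf u}\|_\infty<1/M. \tag{11}$$

Define $\gamma=\lambda/\kappa$ and $\mathbf u'=\mathbf u-\gamma\hat{\mathbf u}$. If $u_j\in\{0,\lambda,-\lambda\}$, then $\kappa u_j/\lambda$ is an integer, and (11) forces $u'_j=0$. Thus every zero entry of $\mathbf u$ remains zero, and at least one further entry becomes zero.

For every admissible $\mathbf g$, we have

$$\mathbf u^\top\mathbf g=\gamma\,\hat{\mathbf u}^\top\mathbf g+\mathbf u'^\top\mathbf g,\qquad \hat{\mathbf u}^\top\mathbf g\in\mathbb Z,\qquad |\mathbf u'^\top\mathbf g|\le\frac{\gamma NH}{M}=\frac\gamma2. \tag{12}$$

Hence the distance from $|\mathbf u^\top\mathbf g|$ to $\gamma\mathbb Z$ is exactly $|\mathbf u'^\top\mathbf g|$. Moreover,

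$$|\mathbf u^\top\mathbf g|\le\lambda NH=\gamma\kappa NH\le\gamma2^m,$$

so this distance is attained at a point $k\gamma$ with $0\le k\le2^m$. Lemma 3.2 now shows that $R(m,\gamma)$ acts as claimed.

We repeat with $\mathbf u'$ in place of $\mathbf u$. After at most $N$ rounds the vector is zero and the pair is $(0,1)$. The number of steps is at most $1+N(m+2)$. ∎

We return to the theorem. Let $\mathbf u_1,\dots,\mathbf u_r$ be the columns of $\mathbf U$. Let $P_k$ be the folding which Lemma 3.3 gives for $\mathbf u_k$, restricted to the $N$ non-zero rows, with $H=1$. We introduce variables $s_1,\dots,s_r$ and replace (9) by

$$\begin{pmatrix}s_k&\mathbf u_k^\top\mathbf x\\ \mathbf u_k^\top\mathbf x&1\end{pmatrix}\in\mathcal K(P_k)\quad(k=1,\dots,r),\qquad\sum_ks_k\le c(\mathbf z). \tag{13}$$

These constraints are linear, and their size is $O(rN^2\log2N)$.

*Soundness.* By Lemma 3.1, each matrix in (13) is positive semidefinite, so $s_k\ge(\mathbf u_k^\top\mathbf x)^2$. Summing over $k$ gives (9).

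*Completeness.* At a lift, take $s_k=(\mathbf u_k^\top\mathbf x)^2$. The last inequality of (13) holds because the lift satisfies (9). The $k$-th matrix equals $[\mathbf u_k^\top\mathbf x,1]$, and the entries of $\mathbf x$ are $\pm1$. By Lemmas 3.3 and 3.1, this matrix lies in $\mathcal K(P_k)$.

Finally, (3) depends only on $\mathbf U\mathbf U^\top$, so we may assume that $r\le N\le nh$. Replacing every constraint in turn proves the second statement. ∎

The proof gives somewhat more.

- **Other variables.** We used only that each squared affine form takes the value $\mathbf u_k^\top\mathbf g(f)$ at the lift of $f$, for an integer vector $\mathbf g(f)\in[-H,H]^N$. Under this condition the size is $O(rN^2\log2NH)$. The squared forms may therefore involve $\mathbf X$, higher order monomials, or auxiliary variables whose lifts are real linear combinations of these.
- **QP relaxations.** Suppose the objective contains terms $\lambda_k(\boldsymbol\theta)(\mathbf u_k^\top\mathbf x)^2$ with $\lambda_k\ge0$, as in QP-RL. We replace each square by a variable $s_k$ constrained as in (13). By Case I, the resulting LP dominates the QP.
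- **Running time.** For rational $\mathbf u$, the algorithm of [17] finds $\kappa\le2^{N(N+1)/4}M^N$ and $\hat{\mathbf u}$ in polynomial time, with error at most $1/M$ in (11). This suffices for the proof. It gives a polynomial time construction with $O(rN^3)$ inequalities in place of $O(rN^2\log 2N)$.

## 4 LP vs. the Second Order Cone

In section 3 the second entry of each pair was the constant 1. For a general cone both entries vary with the labelling. Their ratios then have no common denominator of polynomial length, so no small grid contains them all.

For an integer $\beta\ge1$, we call a point $(t,\mathbf w)\in\mathcal L^d$ *$\beta$-rational* if $t=0$, or if each $w_k/t$ is a fraction with denominator less than $2^\beta$. The denominators may differ from one coordinate to another.

**Theorem 2:** For all $d,\beta\ge1$, there is a polyhedral cone $\mathcal L^d_\beta\subseteq\mathcal L^d$ which contains every $\beta$-rational point of $\mathcal L^d$. It has an explicit formulation of size $O(d\beta\log2\beta)$ whose coefficients are rational numbers of $O(\beta)$ bits.

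**Proof:** Let $E_m$ consist of $\mathrm{Sort}$ followed by $R(m,1)$. It has $m+3$ steps. Consider a pair of non-negative numbers with maximum $p$ and minimum $q$. By Lemma 3.2, $E_m$ maps it to $(p',q)$, where $p'=\min_{0\le k\le2^m}|p-kq|$ over integers $k$. We note three properties.

- (a) $E_m$ maps integer pairs to integer pairs.
- (b) $E_m$ increases neither the maximum nor the minimum, since $p'\le p$.
- (c) If $p\le2^mq$, then $p'\le q/2$. The new maximum is then $q$.

Thus $E_m$ performs one division of Euclid's algorithm, provided that the quotient is at most $2^m$. We cannot know in advance when a large quotient will occur, so we interleave short and long divisions. For $m$ a power of two, define

$$T_1=E_1,\qquad T_{2m}=(T_m,\ E_{2m},\ T_m). \tag{14}$$

**Lemma 4.1:** The sequence $T_m$ has $m\log_2m+7m-3$ steps. It maps any pair in $[0,A]^2$ to a pair whose minimum is at most $2^{-m}A$.

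**Proof:** The number of steps satisfies $\tau(1)=4$ and $\tau(2m)=2\tau(m)+2m+3$, which gives the formula. We prove the second claim by induction.

Let $m=1$, and let the pair have maximum $p$ and minimum $q$. If $q\le A/2$, we are done by (b). Otherwise $p\le A<2q$, and (c) gives a minimum of at most $q/2\le A/2$.

Now consider $T_{2m}$. After the first copy of $T_m$, the pair has maximum $p\le A$ and minimum $q\le2^{-m}A$. There are two cases.

(i) $q\le2^{-2m}A$. By (b), this bound on the minimum persists to the end.

(ii) $q>2^{-2m}A$. Then $p<2^{2m}q$. By (c), $E_{2m}$ produces a pair with maximum $q\le2^{-m}A$. By the induction hypothesis, the second copy of $T_m$ then produces a minimum of at most $2^{-2m}A$. ∎

Let $m$ be the least power of two with $m\ge\beta$, and let $P=(\mathrm{Shift}(0),T_m)$. Take integers $p,q$ with $|p|\le q<2^\beta$. By (a) and Lemma 4.1, $P$ maps $(p,q)$ to a pair of non-negative integers whose minimum is less than 1. Hence $P$ reduces $(p,q)$.

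We define $\mathcal L^d_\beta$ as the set of $(t,\mathbf w)$ for which there exist $s_1,\dots,s_d$ with

$$\begin{pmatrix}s_k&w_k\\w_k&t\end{pmatrix}\in\mathcal K(P)\quad(k=1,\dots,d),\qquad\sum_ks_k\le t. \tag{15}$$

This separation of the coordinates is standard (see e.g. [25]). The size is $O(d\beta\log2\beta)$. Every shift parameter is zero or a power of two between $1/2$ and $2^{m-1}$, so the coefficients have $O(\beta)$ bits.

If (15) holds, then Lemma 3.1 gives $t\ge0$ and $w_k^2\le ts_k$. Summing over $k$, we get $\|\mathbf w\|^2\le t^2$. Hence $\mathcal L^d_\beta\subseteq\mathcal L^d$.

Conversely, let $(t,\mathbf w)$ be $\beta$-rational. If $t=0$, then $\mathbf w=\mathbf 0$ and we set all variables to zero. Otherwise write $w_k/t=p_k/q_k$ with $|p_k|\le q_k<2^\beta$, and take $s_k=w_k^2/t$. Then $\sum_ks_k\le t$, and the $k$-th matrix in (15) equals

$$\frac{t}{q_k^2}\,[p_k,q_k].$$

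Since $P$ reduces $(p_k,q_k)$, Lemma 3.1 shows that this matrix lies in the cone $\mathcal K(P)$. ∎

The size is that of the approximation in [2] at accuracy $2^{-\beta}$, multiplied by $O(\log 2\beta)$. Our next theorem shows that at most this factor can be saved.

**Theorem 3:** Let $d\ge2$ and $\beta\ge2\log_2d$. Suppose that the projection of an LP lies in $\mathcal L^d$ and contains all its $\beta$-rational points. Then the LP has size at least $(d-1)\beta/4$.

**Proof:** For each $\mathbf g\in\{0,1,\dots,\lfloor2^{\beta/4}\rfloor\}^{d-1}$, consider the point

$$t=\|\mathbf g\|^2+1,\qquad\mathbf w=(\|\mathbf g\|^2-1,\ 2\mathbf g).$$

It is an integer point with $\|\mathbf w\|=t$. It is $\beta$-rational because $t\le(d-1)2^{\beta/2}+1<2^\beta$. All these points satisfy $t-w_1=2$, so they lie on distinct rays.

The hyperplane tangent to $\mathcal L^d$ along one of these rays contains none of the other rays. Its preimage therefore cuts out a non-empty face of the LP, and distinct points give distinct faces. There are at least $2^{(d-1)\beta/4}$ points. A non-empty face is determined by the set of inequalities which are tight on it, so an LP of size $s$ has at most $2^s$ such faces. ∎

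## 5 SOCP Relaxations with Auxiliary Variables

We now consider a relaxation with arbitrary auxiliary variables, $n_L$ arbitrary real linear inequalities, and constraints

$$\mathbf c_k(\mathbf z)\in\mathcal L^{d_k},\qquad k=1,\dots,n_C, \tag{16}$$

where each $\mathbf c_k$ is an affine map. We make one assumption.

**Assumption 1:** Every labelling $f$ has a lift $\mathbf z(f)$ at which all the points $\mathbf c_k(\mathbf z(f))$ are $\beta$-rational.

The assumption concerns one point per labelling. The optimal solutions of the relaxation may well be irrational.

### 5.1 Relaxations with Rational Lifts

**Theorem 4:** Under Assumption 1, the relaxation is refined, and hence dominated, by an LP of size

$$n_L+O\Big(\beta\log(2\beta)\sum_kd_k\Big).$$

**Proof:** Replace $\mathcal L^{d_k}$ by $\mathcal L^{d_k}_\beta$ in (16). Soundness holds because the new cone lies inside the old one. Completeness follows from Assumption 1 and Theorem 2. ∎

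The proof uses nothing specific to CRFs. Suppose that a polytope is the projection of an SOCP of the above form, and that each of its vertices has a lift at which the cone arguments are $\beta$-rational. The projection of the new LP is convex, contains the vertices and lies in the polytope, so it equals the polytope. Thus *an exact SOCP formulation of a polytope, with rational lifts of polynomial length, is never more than polynomially smaller than the best exact LP formulation.*

For a large class of relaxations, Assumption 1 holds automatically.

**Theorem 5:** Consider an SOCP relaxation with rational data of total encoding length $L$. Suppose that its variables can be split as $(\mathbf z_0,\mathbf y_1,\dots,\mathbf y_{n_C})$ so that the following hold.

- The vector $\mathbf z_0$ includes $(\mathbf x,\mathbf X)$, and every labelling has a lift in which the entries of $\mathbf z_0$ are integers of at most $L$ bits.
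- The $k$-th SOC constraint involves only $\mathbf z_0$ and $\mathbf y_k$.
- Each linear constraint involves only $\mathbf z_0$ and at most one $\mathbf y_k$.

Then the relaxation is dominated by an LP which can be written down in time polynomial in $L$.

**Proof:** We use the following result of Vavasis [24] (see also [6]). If a rational system of linear inequalities and one quadratic inequality, not necessarily convex, has a real solution, then it has a rational solution whose length is polynomial in that of the system.

Fix a labelling and substitute the corresponding integer value of $\mathbf z_0$. The constraints on $\mathbf y_k$ then form a feasible system of this kind, because membership in $\mathcal L^{d_k}$ is expressed by $t\ge0$ and $\|\mathbf w\|^2-t^2\le0$. Choose a short rational solution for each $k$.

No constraint involves two different vectors $\mathbf y_k$, so these solutions together form a lift. Its cone arguments are $\beta$-rational, where $\beta$ is a fixed polynomial in $L$. Theorem 4 now applies, and the formulation (15) is explicit. ∎

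In particular, Theorem 5 covers any number of rational SOC constraints on linearized monomials in $\mathbf x$. It also covers every rational relaxation with a single cone of any dimension and unrestricted auxiliary variables.

### 5.2 Limits of Domination

**Semidefinite constraints.** Braun et al. [4] prove that any polyhedron which contains all points $\boldsymbol\xi\boldsymbol\xi^\top$ with $\boldsymbol\xi\in\{0,1\}^n$, and which satisfies the linearizations of $(1-\mathbf a^\top\boldsymbol\xi)^2\ge0$ for all $\mathbf a\in\{0,1\}^n$, needs a formulation of size $2^{\Omega(n)}$. The SDP relaxation satisfies these inequalities. So on the complete graph with two labels, no LP of subexponential size dominates it. In contrast, Theorem 1 dominates any polynomial number of its consequences (3) in polynomial size.

**Arbitrary boundary points.** The rational points in Theorem 2 cannot be replaced by arbitrary ones. Take $M$ points on the unit circle with algebraically independent first coordinates. They are vertices of any polygon which contains them and lies in the disc. A polytope whose vertex coordinates generate a field of transcendence degree at least $M$ needs a formulation of size at least $\sqrt M$ [16, Theorem 5.1]. For exponentially many points this is exponential.

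**Irrational lifts.** The preceding argument only rules out replacing the cones one at a time while preserving arbitrary lifts. It does not rule out a different kind of dominating LP. We have not determined whether every SOCP relaxation for MAP estimation is dominated by an LP of polynomial size when neither Theorem 1 nor Assumption 1 applies.

## 6 Some Useful Linear Constraints

When the coefficients are small integers, the new constraints are very few. We illustrate this with the clique constraints of SOCP-Q.

Choose $\nu\ge2$ variables $v_{a_1},\dots,v_{a_\nu}$ and a label $l_{i_k}$ for each. Put

$$s=\sum_kx_{a_k;i_k},\qquad S=\sum_{k,l}X_{a_ka_l;i_ki_l},$$

where the second sum includes the diagonal entries, which equal 1. The clique constraint is $s^2\le S$. We replace it by

$$\mathbf Y=\begin{pmatrix}(S+2\nu s+\nu^2)/4&(s+\nu)/2\\(s+\nu)/2&1\end{pmatrix}\in\mathcal K\big(R(m,1)\big),\qquad m=\lceil\log_2\nu\rceil. \tag{17}$$

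This takes $2m+6$ inequalities. It is sound because $\det\mathbf Y=(S-s^2)/4$. It is complete by Lemmas 3.1 and 3.2, because at a labelling $\mathbf Y=[i,1]$ for an integer $0\le i\le\nu$.

In fact, (17) implies more than the clique constraint. In the proof of Lemma 3.1, the matrix $\mathbf Z$ is a convex combination of $\mathbf Y'$ and of $\mathbf Y'$ with its off-diagonal entries negated. So if $\mathbf Y'$ is a non-negative combination of matrices $[p,q]$, then $\mathbf Y$ is a non-negative combination of the matrices $[cq\pm p,q]$.

Running (8) backwards from (7), we find that the matrix in (17) is a non-negative combination of $[1,0]$ and of matrices $[i,1]$ with $i\in\mathbb Z$. Since $(i-j)(i-j-1)\ge0$ for integers $i$ and $j$, we obtain

$$Y_{11}-(2j+1)Y_{12}+j(j+1)\ge0\qquad\text{for every integer }j. \tag{18}$$

These are the clique inequalities of Padberg [19] for the chosen set. For odd $\nu$ and $j=(\nu-1)/2$, inequality (18) reads $S\ge1$.

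**Example:** Consider the complete graph on an odd number $n\ge3$ of variables, with two labels and the energy $(\sum_ax_{a;0})^2$. The MAP energy is 1. Under the constraints of LP-S, the objective equals $S$ for the clique of all variables with label $l_0$. We compare three ways of tightening LP-S.

- *Clusters.* Give every set of $n-1$ variables the uniform distribution on the assignments that use both labels equally often. By symmetry these distributions are consistent. They give $X_{ab;00}=-1/(n-2)$ for $a\ne b$, and hence $S=-n/(n-2)<0$.
- *The SOC constraint.* Adding $s^2\le S$ gives the value 0. It is attained at $\mathbf x=\mathbf0$ and $X_{ab;00}=-1/(n-1)$ for $a\neq b$.
- *The folding constraint.* Adding (17) gives the value 1, which is exact.

Thus marginalization constraints on all proper subsets of the variables, which are exponentially many, fail to dominate a single SOC constraint (see [14] for a related example). Yet $O(\log n)$ linear inequalities of the form (17) dominate it strictly.

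## 7 Discussion

The analysis in [15] identified SOCP relaxations which LP-S dominates and others which it does not. We have shown that every relaxation of the Kim–Kojima form, on any graph and with any real coefficients, is dominated by some LP of polynomial size. The same holds for general SOCP relaxations with rational lifts of polynomial length. Within these classes, cones can give a shorter description, but they cannot give a bound or a certificate of optimality that is beyond compact linear programs. The example of section 6 shows that the dominating LP may have to look quite different from the usual cluster relaxations.

Our bounds concern the size of the formulation, and we make no claim that the LPs are faster to solve in practice. The main question left open is whether Assumption 1 can be removed. It would also be interesting to know whether the factor $\log\beta$ in Theorem 2 is necessary.
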